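# Robust AC Optimal Power Flow with Almost Exact Restrictions: Linear Size under Bounded Conditioning and Hardness in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust convex restriction guarantees that a dispatch has an AC power flow solution within limits for every injection in an ellipsoid, but it may reject safe dispatches. This paper studies the cost of removing that conservatism. Let $\kappa$ be a threshold on the $\ell_\infty$ norm of the power flow sensitivity matrix, and let $\delta$ be a tolerance on the limits. For the full AC model on any network of size $N$ and any ellipsoid, we construct at most $f(\kappa,\delta)N$ scenarios. If the solutions continued to these scenarios have sensitivity at most $\kappa$ and slack $2\delta$, then a solution exists on the entire ellipsoid, with sensitivity at most $2\kappa$ and slack $\delta$. The factor $f$ is very large but independent of the network. In a trust region around a well-conditioned dispatch, the scenarios give a convex restriction of linear size that is exact up to $\delta$ plus a term quadratic in the dispatch step.

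We also show that if a local restriction certifies a fraction $1/\Lambda$ of the radius around every realization, then $N^{O(\Lambda^2)}$ local restrictions certify the whole ellipsoid. Under the Exponential Time Hypothesis, no algorithm improves the exponent $2$. Without a bound on conditioning, the robustness margin is NP-hard to approximate within some polynomial factor. Both lower bounds hold for lossless networks with arbitrarily small angle limits and uncorrelated loads.

## I. Introduction

A generation dispatch is chosen before loads and renewable outputs are known. The robust AC optimal power flow (OPF) problem asks for an inexpensive dispatch that withstands every forecast error in a given set. For each error, the nonlinear power flow equations must have a solution, and that solution must respect the operational limits.

An operator can test finitely many scenarios and risk missing a violation, or impose a sufficient condition and risk rejecting safe dispatches. This paper asks when both kinds of error can be controlled at a tractable cost.

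### A. Literature Review

*1) Robust AC Optimal Power Flow:* Methods based on convex relaxations either do not certify solvability [2] or need adjustable injections at all buses [3]. Piecewise affine approximations become accurate when the uncertainty set is divided into cells of small diameter [4], but the number of such cells is exponential in the number of uncertain injections. Worst-case guarantees from random sampling have the same dependence [6], while margin-based sampling bounds control only a violation probability [7].

Degree theory reduces robust feasibility to nonconvex quadratic programs, which are then relaxed without a bound on the loss [5]. The authors of [5] also ask for a direct hardness proof for those programs. Methods for the closest point of voltage collapse find locally closest points [8]. Nominal AC feasibility is NP-hard [13], [14], but this concerns finding a dispatch, rather than checking the robustness of a given feasible one.

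*2) Convex Restriction:* Convex restrictions use Brouwer's theorem to certify solvability near a known solution [9], [10]. Lee, Turitsyn, Molzahn, and Roald [1] extended them to ellipsoidal uncertainty on meshed networks, with a number of constraints linear in the network size. Related conditions cover general nonlinear systems [11] and safety radii around sampled forecast errors [12]. These conditions are sufficient but not necessary. As noted in [1], the restriction can be empty although robust dispatches exist, and its optimality gap is bounded only after a solution has been found.

*3) Tools from Other Areas:* We use the Newton–Schulz iteration for matrix inversion [15], applied along a homotopy as in [16]. Reducing dimension through the leading eigenvectors of a matrix of gradients is the idea behind active subspaces [17], where the error is measured in mean square. Low-rank reduction followed by enumeration is a standard route to approximation schemes [18]. Our second algorithm uses the perceptron potential [19], which Zhang [20] applied to bound $\ell_\infty$ covering numbers.

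### B. Contribution

The restriction in [1] is built from a matrix $K$ that maps nonlinear residuals to changes in the state. We use its largest absolute row sum as a condition number. The contributions are as follows.

1. **A rigorous scenario test of linear size.** For fixed conditioning and accuracy, each limit depends on a bounded number of directions of the uncertainty (Theorem 1). Linearly many scenarios therefore certify both solvability and limits on the whole ellipsoid (Theorem 2). Conditioning is checked only at the scenarios. Its boundedness elsewhere is a conclusion, and the ellipsoid is not assumed to be small.

2. **An almost exact convex restriction.** Near a well-conditioned dispatch, we obtain a restriction with linearly many constraints and a two-sided guarantee. Its conservatism is an arbitrary tolerance plus a term quadratic in the dispatch step (Theorem 3).

3. **The cost of going beyond a local certificate.** A radius $\Lambda$ times the smallest local Brouwer radius can be certified with $N^{O(\Lambda^2)}$ local restrictions (Theorem 4). The exponent $2$ is optimal under the Exponential Time Hypothesis (ETH). Unless P = NP, every polynomial-time certificate underestimates the margin by a polynomial factor on some networks (Theorem 5).

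Theorems 1–4 allow losses, PV and PQ buses, distributed slack, and all the limits considered in [1]. They are complexity results. The constants in Theorems 1–3 are too large for direct use, and no numerical experiments are reported.

Section II gives the model, and Section III defines the robustness notions. Section IV develops the scenario test and the restriction. Section V presents algorithms, Section VI gives the lower bounds, and Section VII concludes. Proofs are in the Appendix.

## II. System Model and Preliminaries

### A. Notation

The symbol $\|\cdot\|$ denotes the $\ell_\infty$ norm of a vector and the largest absolute row sum of a matrix. Absolute values and inequalities act entrywise. Row $j$ of a matrix $Y$ is $Y_j$, and $\mathbf 1$ is the all-ones vector. The closed Euclidean ball of radius $t$ is $\mathcal B_t$, and $\mathcal B=\mathcal B_1$.

In the upper bounds we count matrix operations, convex programs, and power flow solves by contraction, and treat each as exact. The lower bounds are in the Turing model.

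### B. Basis Function Formulation of the Power Flow Equations

As in [1], the dispatch $u=(p_{\rm g,ref},v_{\rm g})$ consists of active power and voltage setpoints. Generator $i$ produces $p_{{\rm g,ref},i}+\alpha_i\Delta$, where $\Delta$ is the system imbalance and $\alpha_i\ge0$ is fixed.

Let $x$ contain the non-reference angles, all voltage magnitudes, $\Delta$, and every generator output or line flow that has a limit. Each auxiliary variable is added together with its defining equation. The AC power flow equations then form a square system
$$
Hx+M\psi(Ax)+Bu+Rw=0, \tag{1}
$$
where $w$ contains the uncertain injections. The *state* $z=Ax\in\mathbb R^N$ replaces bus angles by line angle differences $\varphi$. The matrix $A$ has full column rank, and $N$ is linear in the numbers of buses, lines, and generators. The entries of $\psi$ are
$$
v^{\rm f}_lv^{\rm t}_l\cos\varphi_l,\qquad v^{\rm f}_lv^{\rm t}_l\sin\varphi_l,\qquad v_k^2 .
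$$

Limits that involve only the dispatch define a convex set $\mathcal U$. The remaining limits read
$$
z\in\mathcal Z=\textstyle\prod_i\mathcal Z_i .
$$
Each factor, called a *limit*, is a closed interval or, for apparent power, a closed disc. We write $z_{[i]}$ for its one or two coordinates. With angles in radians, voltages in per unit, and powers in units of their ratings, we assume $\mathcal Z\subseteq[-4,4]^N$.

Each $\psi_k$ depends on a set $I_k$ of at most three coordinates. On $\mathcal X=[-5,5]^N$,
$$
\sum_j|\partial_j\psi_k|\le L,\qquad \sum_{j,j'}|\partial_j\partial_{j'}\psi_k|\le L,\qquad L=50. \tag{2}
$$
Theorems 1–4 use no other property of the smooth map $\psi$.

### C. Power Injection Uncertainty and Sensitivities

The uncertainty set is the ellipsoid
$$
\mathcal W(\gamma)=\{w^{(0)}+\gamma\Sigma^{1/2}\xi:\ \xi\in\mathcal B\},
$$
and we identify a realization with $\xi$. The Jacobian of (1) is $J(z)=H+M\psi'(z)A$. Where it is nonsingular, define
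$$
K(z)=-AJ(z)^{-1}M,\quad S(z)=-AJ(z)^{-1}B,\quad T(z)=-\gamma AJ(z)^{-1}R\Sigma^{1/2}.
$$
A bound on $\|K(z)\|$ always includes the requirement that $J(z)$ be nonsingular.

The condition number $\|K\|$ need not grow with the network. For example, take a lossless network with unit voltages, angle differences at most $\pi/3$, and no cycle longer than $\ell$. Up to signs and factors $1/\cos\varphi_l$, a row of $K$ lists the currents caused by a unit transfer across one line. This current decomposes into paths of length at most $\ell$, so $\|K\|\le2\ell$.

## III. Robust Feasibility: Definitions and Problem Formulation

**Definition 1** ([1]). A dispatch is *robustly feasible* if, for each $\xi\in\mathcal B$, equation (1) has a solution with state in $\mathcal Z$. Its *robustness margin* is the supremum of the radii $\gamma$ for which this holds.

An *operating point* $(u,x)$ is a solution of (1) at $\xi=0$. A *branch* of this point, on a ball or segment containing $0$, is a continuous family of solutions $x(\xi)$ with $x(0)=x$ and nonsingular Jacobians. By the implicit function theorem, a branch is smooth, and it is the only continuous family of solutions through $x$ on that set. Its states satisfy $dz/d\xi=T(z)$.

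**Definition 2.** A state $z$ has *slack* $\delta$ if $z+[-\delta,\delta]^N\subseteq\mathcal Z$. It is *$(\kappa,\delta)$-regular* if in addition $\|K(z)\|\le\kappa$. An operating point is *$(\kappa,\delta)$-secure* if it has a branch on $\mathcal B$ whose states are all $(\kappa,\delta)$-regular.

Security implies robust feasibility. Conversely, by compactness, an operating point whose branch on $\mathcal B$ stays strictly inside the limits is secure for some $\kappa$ and $\delta>0$. Our goal is a finite test that accepts every $(\kappa,2\delta)$-secure point and accepts only $(2\kappa,\delta)$-secure points.

Throughout, $\kappa\ge1$, $0<\delta\le1$, and
$$
\sigma=17\kappa L,\qquad \beta=1+4\kappa L .
$$

## IV. Almost Exact Robust Convex Restriction

### A. Preliminaries for Convex Restriction

Part (a) of the first lemma is the self-mapping condition of [1], [10], with a symmetric box and a simple envelope. Part (b) is its standard contraction form. Let
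$$
q_k(r)=\tfrac L2\max_{j\in I_k}r_j^2 .
$$

**Lemma 1.** Take a solution at $(u,\xi)$ with state $z\in[-4,4]^N$ and nonsingular Jacobian. Evaluate $K,S,T$ at $z$, and put $y=S(u'-u)+T(\xi'-\xi)$.

(a) If $r\in[0,1]^N$ and $|y|+|K|q(r)\le r$, there is a solution at $(u',\xi')$ with $|z'-z|\le r$.

(b) If $\rho\le1$, $\|K\|L\rho\le1/2$, and $\|y\|\le\rho/2$, there is exactly one solution with $\|z'-z\|\le\rho$. It is the fixed point of a contraction and depends continuously on $(u',\xi')$ and on the starting solution. Moreover,
$$
\|z'-z-y\|\le\tfrac12\|K\|L\rho^2,\qquad \|K(z')\|\le\frac{\|K\|}{1-\|K\|L\rho}.
$$

The next lemma explains why the radius, covariance, and dimension of the ellipsoid do not appear in our scenario counts.

**Lemma 2.** Let $\bar z\in\mathcal X$ with $\|K(\bar z)\|\le\kappa$, and let $a^\top$ be a nonzero row of $T(\bar z)$. If some dispatch has solutions with states in $[-4,4]^N$ at both $\xi=0$ and $\xi=a/\|a\|_2$, then $\|a\|_2\le\sigma$.

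### B. A Common Majorant for the Sensitivities

Fix a reference state $z^0\in\mathcal X$ with $\|K(z^0)\|\le\kappa$, and write $K^0,S^0,T^0$ for its sensitivities. Call a state *reachable* if it is joined to $z^0$ by a path in $\mathcal X$ of $\ell_\infty$ length at most $\kappa$ along which $\|K\|\le\kappa$. To study a single operating point, take its state as $z^0$, so that reachability is automatic.

Define
$$
G(z)=I+K(z)\big(\psi'(z)-\psi'(z^0)\big).
$$
Appendix A shows that
$$
K(z)=G(z)K^0,\qquad S(z)=G(z)S^0,\qquad T(z)=G(z)T^0. \tag{3}
$$
For $z\in\mathcal X$ with $\|K(z)\|\le2\kappa$, we have $\|G(z)\|\le\beta$.

A bound on row sums alone would allow the large entries of $G(z)$ to occur in different columns at different states. The key lemma shows that one matrix controls them all, even far outside the region where a perturbation series converges.

**Lemma 3.** For each $\epsilon\in(0,1)$, one can compute from $K^0$ a nonnegative matrix $Q$ with
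$$
\|Q\|\le(\beta/\epsilon)^{2^{O(\kappa^4)}}
$$
and the following property. Suppose $z$ is joined to $z^0$ by a path in $\mathcal X$ of length at most $\kappa+\beta\sigma$ along which $\|K\|\le2\kappa$. Then there is a matrix $X$ with $|X|\le Q$ and $\|G(z)-X\|\le\epsilon$.

### C. Robust Feasibility from Linearly Many Scenarios

**Theorem 1** (Each Limit Depends on Few Directions). There is an integer $\bar d\le(2/\delta)^{2^{O(\kappa^4)}}$, depending only on $\kappa$ and $\delta$, for which the following holds. Put
$$
f(\kappa,\delta)=(2\bar d+1)^{\bar d}.
$$
Suppose all rows of $T^0$ have Euclidean norm at most $\sigma$. For each limit $i$, one can compute from $K^0$ and $T^0$:

- a subspace $V_i$ of dimension at most $\bar d$;
- a set $\mathcal S_i\subset V_i\cap\mathcal B$ of at most $f(\kappa,\delta)$ points, including $0$;
- a map $\pi_i:\mathcal B\to\mathcal S_i$ with $\|\pi_i(\xi)\|_2\le\|\xi\|_2$.

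Consider any branch on $\mathcal B_t$, $t\le1$, of any dispatch, with $z(0)$ reachable, states in $\mathcal X$, and $\|K\|\le2\kappa$. For all $\xi\in\mathcal B_t$ and each coordinate $j$ of limit $i$, the scenario $c=\pi_i(\xi)$ satisfies
$$
|z_j(\xi)-z_j(c)|\le\delta/2,\qquad \|G_j(z(\xi))-G_j(z(c))\|_1\le\delta/2. \tag{4}
$$

Theorem 1 assumes that a well-conditioned branch exists. The second inequality in (4) lets us remove this assumption, because it shows that the scenarios also detect a loss of conditioning.

Let $\mathcal S=\bigcup_i\mathcal S_i$. If instead some row $a^\top$ of $T^0$ has norm above $\sigma$, let $\mathcal S=\{0,a/\|a\|_2\}$. An operating point *passes the scenario test* if, for each $c\in\mathcal S$, it has a branch on the segment $[0,c]$ whose state at $c$ is $(\kappa,2\delta)$-regular.

**Theorem 2** (Scenario Test for Robust Solvability and Feasibility). The set $\mathcal S$ has at most $f(\kappa,\delta)N$ points. For every operating point with a reachable state,
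$$
(\kappa,2\delta)\text{-secure}\ \Longrightarrow\ \text{passes the test}\ \Longrightarrow\ (2\kappa,\delta)\text{-secure}.
$$

The same scenarios serve all reachable operating points. Minimizing any objective over those that pass therefore gives a robustly feasible dispatch whose value is no worse than that of any reachable $(\kappa,2\delta)$-secure point. This multi-scenario problem remains nonconvex, as the nominal problem is.

Linear growth is necessary for a scenario set in $\mathcal B$ that serves all dispatches. Consider a lossless star with $N$ unit lines, angle limits $\pi/6$, $\Sigma=I$, and $\gamma=0.2$. Dispatch $0.35$ on line $j$ and zero elsewhere. This dispatch fails at $\xi=e_j$, yet its state is $(2,0.05)$-regular at every scenario with $c_j<1/2$. A point of $\mathcal B$ has at most four coordinates that are at least $1/2$, so $N/4$ scenarios are needed.

### D. A Convex Restriction with a Two-Sided Guarantee

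Let $(u^0,x^0)$ be an operating point with state $z^0$. Suppose it has a branch $z(\xi)$ on $\mathcal B$ with states in $[-4,4]^N$ and $\|K\|\le\kappa$. This branch may violate the operational limits. Such a hypothesis can be certified by applying Theorem 2 with $[-4,4]^N$ in place of $\mathcal Z$.

Put $\tau(u)=\|S^0(u-u^0)\|$ and $C=2\kappa L\beta^2$. Let $\mathcal R$ be the set of $u\in\mathcal U$ for which some scalar $e$ satisfies
$$
\tau(u)\le\frac1{4\kappa L\beta},\qquad \delta+C\tau(u)^2\le e, \tag{5}
$$
$$
z_{[i]}(c)+S_{[i]}(z(c))(u-u^0)+e\,\mathbf s\in\mathcal Z_i. \tag{6}
$$
Condition (6) is imposed for every limit $i$, every $c\in\mathcal S_i$, and each of the two or four sign vectors $\mathbf s$. These are $O(f(\kappa,\delta)N)$ linear and convex quadratic constraints.

**Theorem 3** (Almost Exact Robust Convex Restriction). For every $u$ in the trust region $\tau(u)\le1/(4\kappa L\beta)$, the base branch deforms continuously into a branch $z(u,\cdot)$ on $\mathcal B$. Furthermore:

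(a) Every $u\in\mathcal R$ is robustly feasible.

(b) If $u\in\mathcal U$ lies in the trust region and every state $z(u,\xi)$ has slack $\delta+2C\tau(u)^2$, then $u\in\mathcal R$.

In [1], the nonlinear residual is bounded over the whole range of the fluctuation, so its contribution to the conservatism remains at $u=u^0$. Here only the dispatch step contributes a residual.

## V. Algorithms for Robust OPF Problems

### A. Computing the Robustness Margin

Take the state of the given operating point as $z^0$. If it is not $(\kappa,2\delta)$-regular, or if a row of $T^0$ has norm above $\sigma$, the point is not $(\kappa,2\delta)$-secure.

Otherwise, follow each segment $[0,c]$ in steps of length at most $1/(4\kappa L\beta\sigma)$. Lemma 1(b) justifies each step taken from a regular state. Stop if a computed state is not $(\kappa,2\delta)$-regular. After $O(\kappa^3f(\kappa,\delta)N)$ power flow solves, this procedure either certifies robust feasibility or exhibits a realization whose state lacks slack $2\delta$ or has $\|K\|>\kappa$.

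Let $\gamma(\kappa,\delta)$ be the supremum of the radii at which the point is $(\kappa,\delta)$-secure. Up to the bisection tolerance, bisection returns a value between $\gamma(\kappa,2\delta)$ and $\gamma(2\kappa,\delta)$. As $\kappa\to\infty$ and $\delta\to0$, both bounds converge to the distance to the globally closest realization at which the branch meets a limit or a singular Jacobian.

### B. Robust AC OPF and Its Optimality Gap

Assume convex nondecreasing generation costs $c_i$. Following [1], make the upper limit $\Delta^u$ of the imbalance a decision variable, and minimize
$$
\textstyle\sum_i c_i(p_{{\rm g,ref},i}+\alpha_i\Delta^u)
$$
over $u\in\mathcal U$ subject to (5) and (6). The scenarios do not depend on the values of the limits, so this is a convex program, and its solution is robustly feasible.

Its value is at most the worst-case cost of any dispatch satisfying Theorem 3(b), evaluated with that dispatch's worst imbalance increased by $\delta+2C\tau(u)^2$. The comparison is with the true robust problem, but only within the trust region.

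### C. Adaptive Certification

The factor $f$ is triply exponential in a power of $\kappa$. A different algorithm is better when $\kappa$ grows with the network.

Fix an operating point with a branch on $\mathcal B$. For $c\in\mathcal B$, let $\eta(c)$ be the largest $\eta\in[0,1]$ for which some $r\in[0,1]^N$ satisfies
$$
\eta\|T_j\|_2+(|K|q(r))_j\le r_j\quad\text{for all }j,\qquad z(c)+[-r,r]\subseteq\mathcal Z. \tag{7}
$$
Here $K$ and $T$ are evaluated at $z(c)$, and $\eta(c)=0$ if (7) is infeasible. This convex program is the margin problem of [1], in the form of Lemma 1(a) and centered at $c$. Define the *index*
$$
\Lambda=\sup_{c\in\mathcal B}1/\eta(c).
$$

Although (7) is designed for a ball of radius $\eta(c)$, Lemma 1(a) shows that it certifies the polyhedron
$$
\mathcal P_c=\{\xi:\ |T_j(\xi-c)|\le\eta(c)\|T_j\|_2\ \text{ for all }j\}.
$$
This polyhedron has at most $2N$ facets, so only $2N$ directions need further examination.

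*Initialization:* Create a root node at $c=0$ with budget $b=1$.

**Step 1:** At an unprocessed node $(c,b)$, obtain $z(c)$ by continuation and solve (7).

**Step 2:** If $\eta(c)^2\ge b$, declare the node a leaf.

**Step 3:** Otherwise, create two children for each nonzero row $T_j$. Their positions are the Euclidean projections of $c\pm\eta(c)T_j^\top/\|T_j\|_2$ onto $\mathcal B$, and their budget is $b-\eta(c)^2$. Repeat from Step 1 until all nodes are processed.

**Theorem 4** (Adaptive Certification). If $\Lambda<\infty$, the algorithm creates at most $2(2N)^{\Lambda^2}$ nodes, and their polyhedra cover $\mathcal B$. It therefore certifies robust feasibility. Each node needs $O(\Lambda)$ convex programs and power flow solves by contraction. Every $(\kappa,\delta)$-secure point has $\Lambda=O(\kappa^2+\kappa/\delta)$.

In particular, the cost is quasi-polynomial when $\kappa$ and $1/\delta$ are polylogarithmic in $N$.

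## VI. Limits of Tractable Certification

Fix a rational $s\in(0,1/2]$. A *small-angle instance* is a lossless network on $n$ buses with unit voltage magnitudes and one slack bus. Its only limits are $|\varphi_l|\le s$ on every line. The dispatch is fixed and strictly feasible at the nominal injection. A subset of the active injections is uncertain, with $\Sigma=I$.

This is the case $z=\varphi$, $\psi=\sin\varphi$ of (1). For each realization, at most one solution satisfies the limits.

**Theorem 5** (Lower Bounds). For every such $s$, the following statements hold on small-angle instances.

(a) Assume ETH, and let $\epsilon>0$. Given an instance and a number $\Lambda_0\ge1$, no algorithm running in time $n^{O(\Lambda_0^{2-\epsilon})}$ can distinguish a dispatch that is not robustly feasible from one whose index is at most $\Lambda_0$.

(b) There is $c(s)>0$ such that approximating the robustness margin within a factor $n^{c(s)}$ is NP-hard. Unless NP = coNP, no sound system of polynomial-size certificates, checkable in polynomial time, always certifies a fraction $n^{-c(s)}$ of the margin.

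Part (a) matches the exponent in Theorem 4. Part (b) applies to every choice of envelopes, self-mapping sets, and relaxations. The robust instances in the proof have constant slack, so the dependence on conditioning in Section V-A cannot be dropped.

The construction is a cascade of bridge circuits. It amplifies a small load change and then saturates, although every line angle stays small. The susceptances span a ratio of $n^{O(\log n)}$.

## VII. Conclusion

For fixed conditioning and accuracy, robust AC feasibility over an arbitrary ellipsoid can be certified with linearly many power flow solves. It can also be imposed through an almost exact local convex restriction of linear size. Going a factor $\Lambda$ beyond the local Brouwer radius takes $N^{O(\Lambda^2)}$ local restrictions, and under ETH the exponent cannot be lowered. In general, polynomial conservatism is unavoidable in polynomial time unless P = NP.

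Several questions remain open. The best dependence of $f$ on $\kappa$ is unknown, as are the dimensions that the subspaces $V_i$ need on real grids. The upper bounds use the Euclidean geometry of the uncertainty set and do not cover boxes or line outages. It is also open whether Theorem 5 holds when all susceptances are comparable.

## Appendix

### A. Sensitivity Identities and Proofs of Lemmas 1 and 2

Since $J(z')-J(z)=M(\psi'(z')-\psi'(z))A$, the resolvent identity gives, for $Y\in\{K,S,T\}$,
$$
Y(z')=Y(z)+K(z')\big(\psi'(z')-\psi'(z)\big)Y(z). \tag{8}
$$
Taking $z=z^0$ proves (3). Subtracting two instances of (1) and multiplying by $AJ(\bar z)^{-1}$ gives
$$
z'-z=S(\bar z)(u'-u)+T(\bar z)(\xi'-\xi)+K(\bar z)\big[\psi(z')-\psi(z)-\psi'(\bar z)(z'-z)\big]. \tag{9}
$$
By (2), for $z,z'\in\mathcal X$,
$$
\|\psi_k'(z')-\psi_k'(z)\|_1\le L\max_{j\in I_k}|z'_j-z_j|. \tag{10}
$$

*Proof of Lemma 1.* Let $g(\zeta)=\psi(z+\zeta)-\psi(z)-\psi'(z)\zeta$. The vector $x+\tilde x$ solves (1) at $(u',\xi')$ exactly when $\tilde x$ is a fixed point of
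$$
F(\tilde x)=-J(z)^{-1}\big[B(u'-u)+\gamma R\Sigma^{1/2}(\xi'-\xi)+Mg(A\tilde x)\big].
$$
We have $AF(\tilde x)=y+Kg(A\tilde x)$, and Taylor's theorem gives $|g(\zeta)|\le q(r)$ for $|\zeta|\le r$. In case (a), $F$ therefore maps the compact convex set $\{|A\tilde x|\le r\}$ into itself, and Brouwer's theorem applies.

In case (b), condition (a) holds with $r=\rho\mathbf 1$. By (10), $F$ has Lipschitz constant at most $\|K\|L\rho\le1/2$ in the norm $\|A\tilde x\|$. This proves uniqueness and continuity, and the bound on $g$ gives the remainder estimate. Finally,
$$
\det J(z')=\det J(z)\,\det\big(I-K(\psi'(z')-\psi'(z))\big)\ne0,
$$
and (8) gives $\|K(z')\|\le\|K\|+\|K(z')\|L\rho\|K\|$. ∎

*Proof of Lemma 2.* Apply (9) to the two solutions and read the row $a^\top$. We have $\|z'-z\|\le8$, and the bracket has norm at most $16L$. Hence $\|a\|_2\le8+16\kappa L\le\sigma$. ∎

### B. Proof of Lemma 3

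Put $U(z)=I-K^0(\psi'(z)-\psi'(z^0))$. Identity (8) gives $G(z)U(z)=I$. Let $P_{kj}=1$ if $j\in I_k$ and $P_{kj}=0$ otherwise, so that $\|P\|\le3$. On $\mathcal X$,
$$
|U(z)|\le\bar U:=I+2L|K^0|P,\qquad \|\bar U\|\le2\beta,\qquad \|U(z')-U(z)\|\le\kappa L\|z'-z\|.
$$

Set
$$
t_1=\lceil5\kappa L\beta(\kappa+\beta\sigma)\rceil,\qquad t_2=\lceil\log_2\log_2(\beta/\epsilon)\rceil.
$$
Choose points $z^0,z^1,\dots,z^{t_1}=z$ on the path, with consecutive distances at most $1/(5\kappa L\beta)$. Put $z^t=z$ for $t>t_1$ and $U_t=U(z^t)$. Define
$$
X_0=I,\qquad X_{t+1}=X_t(2I-U_{t+1}X_t).
$$
Then
$$
I-U_{t+1}X_{t+1}=(I-U_{t+1}X_t)^2. \tag{11}
$$

We claim that $\|I-U_tX_t\|\le1/4$ for all $t$. This holds at $t=0$. If it holds at $t$, then
$$
\|X_t\|\le\|G(z^t)\|\,\|U_tX_t\|\le5\beta/4 .
$$
Hence $\|I-U_{t+1}X_t\|\le1/4+1/4$, and (11) completes the induction.

Each of the last $t_2$ steps squares the residual. Thus $X=X_{t_1+t_2}$ satisfies $\|G(z)-X\|\le\beta\,4^{-2^{t_2}}\le\epsilon$.

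Now run the same recursion on majorants:
$$
Q_0=I,\qquad Q_{t+1}=Q_t(2I+\bar UQ_t).
$$
These matrices do not depend on the path, and $|X_t|\le Q_t$ by induction. Since $\|Q_t\|\ge1$, we have $\|Q_{t+1}\|\le4\beta\|Q_t\|^2$, so $\|Q_t\|\le(4\beta)^{2^t-1}$. Take $Q=Q_{t_1+t_2}$. The stated bound follows from $t_1=O(\kappa^4)$ and $2^{t_2}\le2\log_2(\beta/\epsilon)$. ∎

### C. Proof of Theorem 1

Put $C_1=7\kappa L\beta^2\sigma$ and $\epsilon=\delta/(2C_1+4)$. Take $Q$ from Lemma 3, and define
$$
\bar K=|K^0|P,\qquad W=Q+\beta L\,Q\bar KQ .
$$
Note that $\|\bar K\|\le3\kappa$.

*1) Comparing two realizations.* Along the branch, $dz/d\xi=G(z)T^0$, so the image of a radial segment has length at most $\beta\sigma$. Since $z(0)$ is reachable, Lemma 3 applies to every state of the branch.

For $\xi,c\in\mathcal B_t$, let $y=|T^0(\xi-c)|$, so that $\|y\|\le2\sigma$. Integration along the segment from $c$ to $\xi$ gives
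$$
|z(\xi)-z(c)|\le Qy+2\sigma\epsilon\mathbf 1. \tag{12}
$$
Write $z'=z(\xi)$ and $z=z(c)$. Since $G=U^{-1}$,
$$
G(z')-G(z)=G(z')K^0\big(\psi'(z')-\psi'(z)\big)G(z).
$$
By (10), row $j$ of this matrix has $\ell_1$ norm at most $\beta L\,(|G(z')|\bar K|z'-z|)_j$.

Both states lie in $\mathcal X$, so (12) implies
$$
|z'-z|\le\min(Qy,10\cdot\mathbf 1)+2\sigma\epsilon\mathbf 1 .
$$
Use Lemma 3 on the first term and $\|G(z')\|\le\beta$ on the second. This gives
$$
|G(z')|\bar K|z'-z|\le Q\bar KQy+(30\kappa+6\kappa\beta\sigma)\epsilon\mathbf 1 .
$$
Since $\beta\sigma\ge30$, we conclude that
$$
\max\big\{|z'_j-z_j|,\ \|G_j(z')-G_j(z)\|_1\big\}\le(Wy)_j+C_1\epsilon. \tag{13}
$$

*2) The subspaces.* Let $\omega\ge2\|W\|$ be the bound supplied by Lemma 3, which depends only on $\kappa$ and $\delta$. Put $\bar d=\lceil(\omega\sigma/\epsilon)^2\rceil$.

Fix a limit $i$. Let $(\omega_j)$ be the sum of its one or two rows of $W$, and let $a_j^\top$ denote the rows of $T^0$. The positive semidefinite matrix $\sum_j\omega_ja_ja_j^\top$ has trace at most $\omega\sigma^2$. Let $V_i$ be spanned by its eigenvectors with eigenvalues above $\epsilon^2/\omega$. Then $\dim V_i\le\bar d$. For $v\perp V_i$ with $\|v\|_2\le1$, Cauchy–Schwarz gives
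$$
\sum_j\omega_j|a_j^\top v|\le\sqrt\omega\,\Big(\sum_j\omega_j(a_j^\top v)^2\Big)^{1/2}\le\epsilon. \tag{14}
$$

*3) The scenarios.* Fix an orthonormal basis of $V_i$. Let $\mathcal S_i$ consist of the points of $V_i\cap\mathcal B$ whose coordinates are multiples of $1/\bar d$. There are at most $(2\bar d+1)^{\bar d}$ such points.

Define $\pi_i$ by projecting onto $V_i$ and rounding each coordinate toward zero. This does not increase the norm. The rounding error has Euclidean norm at most $\bar d^{-1/2}\le\epsilon/(\omega\sigma)$. Together with (14), this gives
$$
\sum_j\omega_j|a_j^\top(\xi-\pi_i(\xi))|\le2\epsilon .
$$
For the coordinates of limit $i$, the right side of (13) is therefore at most $(2+C_1)\epsilon=\delta/2$. ∎

### D. Proof of Theorem 2

The size bound and the first implication are immediate. If a row of $T^0$ has norm above $\sigma$, Lemma 2 shows that no operating point passes. We may therefore assume that Theorem 1 applies.

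Take a reachable operating point that passes. Call $t\in[0,1]$ *good* if the point has a branch on $\mathcal B_t$ with $(2\kappa,\delta)$-regular states. Since $0\in\mathcal S$, the radius $0$ is good.

*1) The bounds improve on a good ball.* Let $t$ be good and $\xi\in\mathcal B_t$. For each limit $i$, the scenario $c=\pi_i(\xi)$ lies in $\mathcal B_t$. By uniqueness of branches, $z(c)$ is the state examined by the test, so it is $(\kappa,2\delta)$-regular. For each coordinate $j$ of this limit, (3) and (4) give
$$
|z_j(\xi)-z_j(c)|\le\delta/2,\qquad \|K_j(z(\xi))\|_1\le\kappa+\tfrac\delta2\|K^0\|\le\tfrac32\kappa .
$$
Since $\mathcal Z$ is a product, every state on $\mathcal B_t$ is $(3\kappa/2,3\delta/2)$-regular.

*2) The branch extends by a fixed amount.* Let
$$
\rho=\min\{\delta/2,\ 1/(6\kappa L)\},\qquad t'=\min\{1,\ t+\rho/(2\beta\sigma)\}.
$$
For $t<\|\xi\|_2\le t'$, apply Lemma 1(b) starting from $t\xi/\|\xi\|_2$. Its hypotheses hold because the rows of $T$ there have norm at most $\beta\sigma$.

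The resulting solutions depend continuously on $\xi$ and join the existing branch at $\|\xi\|_2=t$. They have slack $\delta$ and
$$
\|K\|\le\frac{3\kappa/2}{1-1/4}=2\kappa .
$$
Thus $t'$ is good. After finitely many steps, $1$ is good. ∎

### E. Proof of Theorem 3

By Lemma 2, Theorem 1 applies to the base branch. Let $u$ lie in the trust region, and write $\tau=\tau(u)$. By (3), $\|S(z(\xi))(u-u^0)\|\le\beta\tau$ for every $\xi$.

Lemma 1(b) with $\rho=1/(2\kappa L)$ defines $z(u,\xi)$ continuously. Applying it again with $\rho=2\beta\tau$, and using uniqueness, gives
$$
\|z(u,\xi)-z(\xi)-S(z(\xi))(u-u^0)\|\le C\tau^2. \tag{15}
$$
Let $j$ be a coordinate of limit $i$, and let $c=\pi_i(\xi)$. Since $\tau\le1$, relations (3), (4), and (15) yield
$$
|z_j(u,\xi)-z_j(c)-S_j(z(c))(u-u^0)|\le\tfrac\delta2+\tfrac\delta2\tau+C\tau^2\le\delta+C\tau^2 .
$$
If $u\in\mathcal R$, then $z_{[i]}(u,\xi)$ lies in the convex hull of the points in (6), and hence in $\mathcal Z_i$. This proves (a).

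For (b), take $e=\delta+C\tau^2$. By (15) at $\xi=c$, each point in (6) is within $\delta+2C\tau^2$ of $z_{[i]}(u,c)$, so it lies in $\mathcal Z_i$. ∎

### F. Proof of Theorem 4

Budgets stay positive and fall by at least $\Lambda^{-2}$ at each level. Every node therefore has depth less than $\Lambda^2$. Each node has at most $2N$ children, which gives the count.

Fix $\xi\in\mathcal B$. We descend the tree while maintaining $\|\xi-c\|_2^2\le b$, which holds at the root. If $\xi\notin\mathcal P_c$, some unit vector $v=\pm T_j^\top/\|T_j\|_2$ satisfies $v^\top(\xi-c)>\eta(c)$. Then $b>\eta(c)^2$, so the node is not a leaf, and
$$
\|\xi-c-\eta(c)v\|_2^2\le b-\eta(c)^2 .
$$
Projection onto $\mathcal B$ does not increase the distance to $\xi$, so the corresponding child inherits the invariant. The descent must end at a node with $\xi\in\mathcal P_c$.

For the continuation, let $(\eta,r)$ satisfy (7) at $c$. When $\|\xi-c\|_2\le\eta/4$, the map $F$ of Appendix A preserves $\{|A\tilde x|\le r/4\}$. By (2),
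$$
|g(\zeta)-g(\zeta')|\le\tfrac t2\,q(r)\quad\text{whenever } |\zeta|,|\zeta'|\le r/4\text{ and }|\zeta-\zeta'|\le tr.
$$
Since $|K|q(r)\le r$, the map contracts by $1/2$ in the norm weighted by $r$. Its fixed point is continuous in $\xi$, so it lies on the branch. Thus $O(\Lambda)$ steps lead from a node to its child.

Finally, at a $(\kappa,\delta)$-secure point, Lemma 2 bounds all rows of $T(z(c))$ by $\sigma$. Condition (7) then holds with $r=\rho\mathbf 1$, $\rho=\min\{\delta,1/(2\kappa L)\}$, and $\eta=\rho/(2\sigma)$. ∎

### G. Proof of Theorem 5

We use two known results.

- Under ETH, 3SAT with $\nu$ clauses has no $2^{o(\nu)}$-time algorithm [21].
- The quasi-linear PCP theorem [22], followed by a linear-size reduction to Max-Cut [23], gives a constant $c_0\in(0,1)$ and the following polynomial-time reduction. A formula with $\nu$ clauses is mapped to a multigraph with $m\le\nu(\log\nu)^{O(1)}$ edges and a threshold $m_0\in[0,m]$. The maximum cut is at least $m_0+c_0m$ if the formula is satisfiable, and at most $m_0$ otherwise.

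Let the multigraph have $d\le2m$ vertices. We assume that $m$ is large. Constants may depend on $s$.

*1) Ears and ports.* The network is built in generations. Generation $0$ consists of paths of unit susceptance that start at the slack bus, with an injection at the far end of each. All other non-slack buses have zero injection.

Each later generation adds *ears*, which are paths whose two ends belong to earlier generations. The two ends may coincide. There are two kinds.

- A *uniform ear* has all susceptances equal to $1$.
- A *split ear* has $\ell$ lines of susceptance $2$ followed by $\ell$ lines of susceptance $1$.

At the end, all susceptances in generation $t$ are multiplied by $\varepsilon^t$, where $\varepsilon=N^{-5}$ and $N$ is the number of lines.

The *ideal solution* is computed one generation at a time. Each ear carries the flow determined by the angles at its ends, and its effect on earlier generations is ignored. A *port* is an ordered pair of buses, and its *value* is their ideal angle difference.

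A uniform ear interpolates angles linearly. In a split ear across a difference $\ell y$, each stronger line has angle $\alpha(y)=\arg(2+e^{\mathrm iy})$, because $2\sin\alpha(y)=\sin(y-\alpha(y))$. Put $h(y)=y/3-\alpha(y)$. Then
$$
h'(y)=\frac{2(1-\cos y)}{3(5+4\cos y)},\qquad h(y)=\frac{y^3}{81}+O(y^5).
$$
The function $h$ is odd. On $[0,1]$ it is strictly convex and satisfies $0\le h(y)\le y/3$.

*2) A saturating amplifier.* For a large integer $k$, let $\lambda=4/3$ and $\Phi(y)=\lambda y-kh(y)$. Let $a\in(0,1)$ solve $kh(a)=a/3$. As $k\to\infty$, we have $a\to0$ and $\Phi'(a)\to1/3$. Fix $k>4$ such that $a\le s/10$ and $\Phi'(a)>0$. Then $\Phi$ is an odd increasing bijection of $[-a,a]$, it is concave on $[0,a]$, and $0<\Phi'\le\lambda$ on $[-a,a]$.

For each $a'\in(0,a)$ there is $C_2\ge1$ such that, for all $D$,
$$
C_2\lambda^{-D}\le y\le a\ \Longrightarrow\ \Phi^D(y)\ge a'. \tag{16}
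$$
Indeed, the inverse iterates $a_j=\Phi^{-j}(a')$ decrease geometrically, since $\Phi(y)/y\ge\Phi(a')/a'>1$ on $(0,a']$. Also $\lambda a_{j+1}/a_j=1+O(a_{j+1}^2)$. The product of these ratios converges, so $\lambda^ja_j$ is bounded.

Fix a rational $\gamma\in(0,\sin a]$. The depth $D$ will satisfy $\lambda^D\ge C_2\sqrt{2m}/\gamma$. Put $\ell_j=3k^{D-j}$.

For each vertex $i$, generation $0$ contains a path of $\ell_0$ lines with injection $w_i=\gamma\xi_i$. Its ends form a port of value $\ell_0\arcsin w_i$.

Given a port of value $\ell_jy$ with $j<D$, attach across it a split ear of $2\ell_j$ lines and a uniform ear of $\ell_j$ lines. Count positions from the end of the port adjacent to the stronger lines. The midpoint of the split ear and the bus at position $\ell_j(k-4)/(3k)$ of the uniform ear form a port of value
$$
\ell_j\Big(\alpha(y)-\frac{k-4}{3k}\,y\Big)=\ell_{j+1}\Phi(y).
$$
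After $D$ generations, vertex $i$ has a port of value $3y_i$, where
$$
y_i=\Phi^D(\arcsin w_i)\in[-a,a].
$$

*3) Evaluating a cut.* We use three further operations.

- *Constants.* A generation-$0$ path of four lines with a fixed rational injection approximates any value in $[0,1]$. The slack bus paired with itself has value zero.
- *Averages.* Join the corresponding buses of two ports by uniform ears of $2\ell_0^5$ lines. The midpoints form a port with the average value. Reversing a port changes its sign.
- *The function $h$.* Across a port of value $y$, attach a uniform ear of three lines and a split ear of two lines. Their first interior buses form a port of value $h(y)$.

Take a constant port of value $2y_*$, with $y_*\in[2a,3a]$. For each edge $ij$, two rounds of averaging give ports of values $y_*\pm\frac34(y_i-y_j)$. Apply $h$ to both. Pad these $2m$ ports with zero ports until their number $\hat m<4m$ is a power of two, and average them along a binary tree. The resulting value is
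$$
Y=\frac1{\hat m}\sum_{ij}\bar h\big(\tfrac34(y_i-y_j)\big),\qquad \bar h(t)=h(y_*+t)+h(y_*-t),
$$
and $0\le Y\le3a/2$.

The function $\bar h$ is even and strictly convex on $[-3a/2,3a/2]$. Put
$$
h_1=\bar h(3a/2)-\bar h(0)>0,\qquad Y_0=\frac{m\bar h(0)+m_0h_1}{\hat m},\qquad \chi=\frac{c_0h_1}8 .
$$
By convexity, the maximum of $Y$ on $[-a,a]^d$ occurs at a vertex, which represents a cut.

If the formula is unsatisfiable, it follows that $Y\le Y_0$ for all realizations. If it is satisfiable, some vertex has $Y\ge Y_0+2\chi$. Since $Y$ is $O(1)$-Lipschitz in $\|y\|$, we can fix the constant $a'$ so that $Y\ge Y_0+\chi$ whenever the $y_i$ have the signs of that vertex and $|y_i|\ge a'$. By (16), this happens at a realization with
$$
\|w\|_2=C_2\sqrt d\,\lambda^{-D}\le\gamma. \tag{17}
$$

Finally, average $Y$ with a constant within $\chi/8$ of $2s-Y_0-\chi/2$. Place a single *monitor line* across the resulting port as the last generation. Its ideal angle always lies in $[0,s+a]$. It is at most $s-\chi/8$ when $Y\le Y_0$, and at least $s+\chi/8$ when $Y\ge Y_0+\chi$. At $w=0$ we have $Y\le Y_0$ for every formula.

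Every other line has ideal angle at most $s/2$ in absolute value. For the averaging ears, this holds because all ideal bus angles lie in $[-\ell_0,\ell_0]$. For the remaining lines it is immediate from the construction. The network has $O(m\ell_0^5)$ lines and $D+O(\log m)$ generations.

*4) The true solution.* We need one fact about linear networks with conductances $c_l>0$. If the injections are the divergence of a flow $(j_l)$, then every resulting potential difference is at most
$$
\textstyle\sum_l|j_l|/c_l. \tag{18}
$$
Indeed, a unit transfer across line $l$ creates a difference of at most $1/c_l$ between its ends. By the maximum principle it creates no larger difference elsewhere, and (18) follows by superposition.

Let $b_l$ denote the final susceptances. The ideal solution violates power balance only by the flows that ears draw from their ends. An ear of generation $t$ carries at most $\varepsilon^t$. Route this flow back along a path in earlier generations, where $b_l\ge\varepsilon^{t-1}$. The total mismatch is then the divergence of a flow with $|j_l|\le N\varepsilon b_l$.

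Remove the mismatch by a linear homotopy. While all line angles are at most $1$ in absolute value, the Jacobian is a grounded Laplacian with conductances $b_l\cos\varphi_l\ge b_l/2$. By (18), the line angles move by at most $2N^2\varepsilon$ in total. The homotopy therefore reaches a true solution within $2N^{-3}$ of the ideal one.

This is the only solution with all $|\varphi_l|<\pi/2$. Two such solutions satisfy
$$
\textstyle\sum_lb_l(\sin\varphi_l-\sin\varphi'_l)(\varphi_l-\varphi'_l)=0,
$$
and every term is nonnegative, so they coincide. By uniqueness and the implicit function theorem, these solutions form a branch on $\mathcal B$.

The nominal point is thus strictly feasible. If the formula is unsatisfiable, the dispatch is robustly feasible with constant slack. If it is satisfiable, the realization (17) has no solution within limits.

*5) The index in the unsatisfiable case.* We verify (7) at every point of the branch. For a small constant $\mu$, take $\eta=\mu^2\lambda^{-D}$ and
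$$
r_l=\begin{cases}\mu\lambda^{j-D}&\text{on amplifier lines of generation } j=0,\dots,D,\\ \ell_0^{-3}&\text{on averaging ears},\\ \mu&\text{on all other lines.}\end{cases}
$$
The boxes lie within the limits when $\mu$ is small.

Perturb each line law to $b_l(\sin\varphi_l+\zeta_l)$. The quantity $\eta\|T_l\|_2+(|K|q(r))_l$ is the largest first-order response $|\dot\varphi_l|$ over $|\zeta|\le q(r)=25r^2$ and $\|\dot\xi\|_2\le\eta$. We first bound the ideal response. The constants in the following estimates do not depend on $\mu$.

An ear is a series connection whose incremental resistances differ by at most a factor $4$. Suppose it has $\ell$ lines and the difference between its end angles changes at rate $\dot\Theta$. Without sources, each line responds by at most $4|\dot\Theta|/\ell$. Sources $|\zeta_l|\le\bar q$ act as series voltages of size at most $2\bar q$, and change each line's response by at most $10\bar q$.

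Let $\ell_jy^{(j)}$ be the value of an amplifier port in generation $j$. In generation $0$, every amplifier line responds by $O(\mu^2\lambda^{-D})$, and so does $y^{(0)}$. Since $0<\Phi'\le\lambda$,
$$
|\dot y^{(j)}|\le\lambda|\dot y^{(j-1)}|+20k\cdot25\mu^2\lambda^{2(j-D)} .
$$
Multiplying by $\lambda^{D-j}$ and summing a geometric series gives $|\dot y^{(j)}|=O(\mu^2\lambda^{j-D})$. The same bound follows for the lines of generation $j$, and it is at most $r_l/2$ for small $\mu$.

Each averaging generation adds $O(\ell_0^5\ell_0^{-6})$ to the response of a port. There are $O(\log m)$ such generations and $\ell_0\ge\sqrt m$, so the total is $o(1)$. The constant paths, the ears that compute $h$, and the monitor therefore respond by $O(\mu^2)+o(1)\le\mu/2$.

Bus angles in generations up to $D$ respond by $O(\ell_0)$. Later ears interpolate these responses, up to source terms that total $O(1)$. Hence a line of an averaging ear responds by $O(\ell_0^{-4})\le\ell_0^{-3}/2$. The ideal response is thus at most $r/2$ on every line.

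Now insert the ideal response into the true linearized equations. Each linearized ear flow in generation $t$ is at most $2\varepsilon^t$, and the true and ideal cosines differ by at most $2N^2\varepsilon$. As in part 4, the mismatch is the divergence of a flow with $|j_l|\le4N^2\varepsilon b_l$. By (18), the true and ideal responses differ by at most $8N^3\varepsilon=8N^{-2}$. This is below $r_l/2$, because $r_l\ge\ell_0^{-3}\ge1/N$. Therefore (7) holds, and
$$
\Lambda\le\lambda^D/\mu^2. \tag{19}
$$

*6) Choosing the depth.* For (a), take the least $D$ with $\lambda^D\ge C_2\sqrt{2m}/\gamma$, and put $\Lambda_0=\lceil\lambda^D/\mu^2\rceil=O(\sqrt m)$. The network has $n=m^{O(1)}$ buses and rational data with $O(\log^2n)$ bits per entry. By part 4 and (19), an algorithm as in (a), with $\epsilon<1$ without loss of generality, would decide 3SAT in time
$$
\exp\big(O(m^{1-\epsilon/2}\log m)\big)=2^{o(\nu)} .
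$$
This contradicts ETH.

For (b), take the least $D$ with $\lambda^D\ge m$. Again $n=m^{O(1)}$. The margin is at least the constant $\gamma$ for unsatisfiable formulas, and it is $O(m^{-1/2})$ for satisfiable ones by (17). The ratio exceeds $n^{2c(s)}$ for a suitable $c(s)>0$, which proves NP-hardness. A certificate that the margin is at least $\gamma n^{-c(s)}$ would prove unsatisfiability, which gives the last assertion. ∎
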